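# The Query Complexity of Affine Approximations to Dynamic Programming with Local Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states an algorithm must inspect to approximate an affine optimal cost-to-go function, when transitions join neighboring points of a $d$-dimensional grid of side $k$ and the discount factor is $\beta$. Each inspection reveals all costs and transition probabilities at one state, and computation is free. The answer is governed by $h=\beta/((1-\beta)(k-1))$. When $\log d\ll h\ll d$ and the number of actions is unrestricted, $2^{(1+o(1))h}$ inspections are necessary and sufficient. If the states must be chosen in advance, the number is $4^{(1+o(1))h}$. With only $\kappa=\min\{d,h\}$ actions per state, a sufficiently small constant error still requires $2^{\Omega(\kappa/\log^2\kappa)}$ inspections.

## 1 INTRODUCTION

Approximate dynamic programming aims to solve a control problem while examining few of its states. A natural hope is that this is possible whenever the optimal cost-to-go function is a linear combination of a few known features.

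Van Roy and Tsitsiklis (1995) identified locality of transitions as a reason for this hope to be justified. They proved that a sampled form of value iteration converges when the dynamic programming operator contracts the approximating functions in the Euclidean norm. They also stated that affine functions on a grid have this property if transitions are between neighbors and $k\ge 6/(1-\beta^2)+3$. Their condition forces
$$h=\frac{\beta}{(1-\beta)(k-1)}$$
to be below $1/3$. Since $h$ is roughly the number of times the system can traverse a side of the grid within one effective horizon, the condition excludes, for example, a queue that can fill and drain within that time. We ask how far any algorithm can go beyond it.

Later work does not answer this question. The methods of Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) use states whose features cover all others convexly, which here means all $2^d$ corners. The guarantee for constraint sampling [de Farias and Van Roy, 2004] uses a distribution derived from an optimal policy. The bound of Weisz et al. (2021b) is exponential in the number of actions.

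Exponential lower bounds are known for specially designed features and dynamics. Weisz et al. (2021a) prove one using exponentially many actions, and Zanette (2021) separates adaptive from nonadaptive data collection. For choosing near-optimal actions from a small action set, Weisz et al. (2022) prove a bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with a finite horizon $H$, and note that it does not immediately extend to discounting.

In this paper, we determine the exponent for affine functions on grids. With unrestricted action sets, polynomially many queries in $d$ suffice exactly when $h=O(\log d)$. A change of algorithm can therefore weaken the condition on $k$ by a factor of order $\log d$, and no further. For $\log d\ll h\ll d$, the complexity is $2^{(1+o(1))h}$, and methods that sample states from a fixed distribution need the square of this number. We also prove a lower bound for discounted problems with few actions, whose exponent is nearly linear in $\min\{d,h\}$.

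## 2 MARKOV DECISION PROBLEMS ON GRIDS

Let $k\ge2$ and $\beta\in(0,1)$. We center the grid, so that the state space is
$$S=\{-1,\,-1+\tfrac{2}{k-1},\,\ldots,\,1\}^d.$$
The points of $\{-1,1\}^d$ are its *corners*. Each state $z$ has a finite action set $U(z)$, expected costs $c_{zu}$, and transition probabilities $p_{zy}(u)$. The optimal cost-to-go function $V^*$ is the unique fixed point of the operator
$$T_z(V)=\min_{u\in U(z)}\Big(c_{zu}+\beta\sum_y p_{zy}(u)V(y)\Big).$$
Define the *residual* $R_z(V)=(V(z)-T_z(V))/(1-\beta)$. Since $T$ contracts the maximum norm,
$$|R_z(V)|\le \frac{2}{1-\beta}\|V-V^*\|_\infty. \tag{1}$$

The following assumption is in force throughout.

**Assumption 1** *Each transition changes at most one coordinate, and changes it by $\pm2/(k-1)$.*

Let $\mathcal P=\{p\in\mathbb R^d: p\ge0,\ \sum_ip_i\le1\}$, and set $\operatorname{sgn}(0)=1$. The *inward action* $p\in\mathcal P$ moves coordinate $i$ one step in the direction $-\operatorname{sgn}(z_i)$ with probability $p_i$, and otherwise stays put. Inward actions are feasible at every state. At a corner, every action is inward.

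Suppose that all actions at $z$ are inward, with action $u$ given by $p^u$. For an affine function $f(z)=a+w^Tz$, direct substitution gives
$$R_z(f)=\max_{u\in U(z)}\Big(a+\phi(z,p^u)^Tw-\frac{c_{zu}}{1-\beta}\Big),\qquad \phi_i(z,p)=z_i+2h\,p_i\operatorname{sgn}(z_i). \tag{2}$$

Note that $\|f\|_\infty=|a|+\|w\|_1$. We write $|f|$ for the largest absolute value of a coefficient of $f$, and put $D=1+d+2h$. Then $|f|\le\|f\|_\infty\le D|f|$. At a corner, Equation 2 shows that $R_z$ is convex in $f$, and that $|R_z(f)-R_z(f')|\le D|f-f'|$.

## 3 THE COST OF AFFINE APPROXIMATION

### 3.1 QUERIES

An algorithm knows $d$, $k$ and $\beta$. A *query* names a state and returns its actions, expected costs and transition probabilities. An algorithm is *oblivious* if it draws all its query states, from any joint distribution, before seeing an answer. The iteration of Van Roy and Tsitsiklis is oblivious and uses one query per step.

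**Assumption 2** *We have $\|V^*\|_\infty\le1$, and for a known $\epsilon\in[0,1]$ there is an affine $f^*$ with $\|f^*-V^*\|_\infty\le\epsilon$.*

Let $Q$ be the least number of queries with which a randomized algorithm can return a function $V$ such that $\|V-V^*\|_\infty\le1/4$ with probability at least $2/3$, on every problem satisfying Assumptions 1 and 2 with $\epsilon=0$. Let $Q_{\rm obl}$ be the same quantity for oblivious algorithms.

### 3.2 MAIN RESULTS

**Theorem 1**

*(a) For every $\zeta\in(0,1)$ there are constants $q$ and $n_0$ such that, whenever $\min\{h,d/q\}\ge n_0$,*
$$Q\ge 2^{(1-\zeta)\min\{h,\,d/q\}}.$$

*(b) Let Assumptions 1 and 2 hold. For every integer $s\ge1$, a deterministic algorithm making $O(sD^9\,2^h)$ queries returns an affine $f$ with*
$$\|f-V^*\|_\infty\le\epsilon+\max\Big\{2^{1-s},\ \frac{168D\epsilon}{1-\beta}\Big\}.$$
*In particular, $Q=O(D^9\,2^h)$.*

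It follows that $\log_2Q=(1+o(1))h$ when $h/\log d\to\infty$ and $d/h\to\infty$. It also follows that, as $d\to\infty$, $Q$ is polynomially bounded in $d$ if and only if $h=O(\log d)$.

**Theorem 2**

*(a) We have $Q_{\rm obl}\ge\frac16\,2^{\min\{d,\lfloor2h\rfloor\}}$, even for problems with one action per state.*

*(b) Let Assumptions 1 and 2 hold. A linear program built from $O(d^2\,2^{\min\{d,2h\}})$ uniformly sampled corners returns, with probability at least $2/3$, an affine $f$ with $\|f-V^*\|_\infty\le(4d+3)\epsilon/(1-\beta)$.*

The examples behind Theorem 1(a) have exponentially many actions. The next result removes this feature, at the cost of logarithmic factors in the exponent.

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds whenever $\kappa=\min\{d,h\}$ is sufficiently large. On problems with at most $\kappa$ actions per state that satisfy Assumptions 1 and 2 with $\epsilon=0$, attaining $\|V-V^*\|_\infty\le c$ with probability $2/3$ requires at least $2^{c\kappa/\log^2\kappa}$ queries.*

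Theorems 1(a) and 3 hold even if all transition probabilities are known in advance. We prove the upper bounds in the rest of this section, and the lower bounds in Section 4.

### 3.3 PROOF OF THE BOUND FOR SAMPLED STATES

For a corner $z$ and $v\in\mathbb R^d$, let
$$G_z(v)=\min_{p\in\mathcal P}\phi(z,p)^Tv=z^Tv-2h\max_i(-z_iv_i)^+.$$
This function is positively homogeneous, and $G_{-z}(-v)=G_z(v)$. If $f'-f$ has constant term $b$ and slope $v$, Equation 2 gives
$$R_z(f')\ge R_z(f)+b+G_z(v). \tag{3}$$
We say that $z$ *detects* $v$ if $G_z(v)\ge\|v\|_\infty$.

Put $m=\min\{d,\lceil2h\rceil+3\}$. A *pattern* $P=(I,\sigma)$ consists of a set $I$ of $m$ indices and signs $\sigma\in\{-1,1\}^I$. It *leads* $v$ if $I$ indexes $m$ largest values of $|v_i|$ and $\sigma_iv_i=|v_i|$ on $I$. For a corner $y$, let $P[y]$ be the corner equal to $\sigma$ on $I$ and to $y$ elsewhere. Call $\sum_{j\notin I}y_jv_j$ the *tail*. Let $\tau(v)$ be the $(m+1)$st largest value of $|v_i|$, or zero if $m=d$.

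**Lemma 1** *If $P$ leads $v$ and the tail is at least $-2\tau(v)$, then $P[y]$ detects $v$.*

*Proof.* Write $z=P[y]$ and $\tau=\tau(v)$. Then $z^Tv\ge\|v\|_\infty+(m-3)\tau$, and $(-z_iv_i)^+\le\tau$ for all $i$. Either $\tau=0$ or $m-3\ge2h$. ∎

*Proof of Theorem 2(b).* Fix $v$ and a pattern that leads it. The corners that match the pattern and have nonnegative tail form a fraction at least $\mu=2^{-m-1}$ of all corners. They are the corners in a half-space, as one sees by placing large weights on $I$.

By the net theorem of Haussler and Welzl (1987), $O((d/\mu)\log(d/\mu))=O(d^22^m)$ independent samples meet every half-space of measure at least $\mu$, with probability at least $2/3$. On this event, every $v$ is detected by a sampled corner.

As in de Farias and Van Roy (2004), maximize the constant term of $f$ subject to $R_z(f)\le0$ at the sampled corners. Let $\gamma=2\epsilon/(1-\beta)$ and $f^-=f^*-\gamma$. By Equation 1, $-2\gamma\le R_z(f^-)\le0$, so $f^-$ is feasible.

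Suppose that $f$ is feasible and that $f-f^-$ has constant term $b\ge0$ and slope $v$. Applying Equation 3 at a sampled corner that detects $v$ gives $b+\|v\|_\infty\le2\gamma$. Hence the program has an optimum, and every optimum satisfies
$$\|f-V^*\|_\infty\le2d\gamma+\gamma+\epsilon\le\frac{(4d+3)\epsilon}{1-\beta}.\qquad∎$$

### 3.4 PROOF OF THE BOUND FOR ADAPTIVELY CHOSEN STATES

Lemma 1 produces corners that eliminate one of two candidate functions, and these corners have density about $2^{-m}$. We show that, with about the same density, a corner together with its antipode and their nearby corners eliminates *both*. For independently drawn candidates, this yields a square-root saving.

**Lemma 2** *Let $v(t)=(1-t)v^0+tv^1$ for $t\in[0,1]$. Let $X$ and $X'$ be sets of corners. Suppose that every corner detecting $v(0)$ lies in $X$, every corner detecting $v(1)$ lies in $X'$, and every corner detecting some $v(t)$ lies in $X\cup X'$. Then a fraction at least $2^{-m}/(4d^5)$ of all corners lie in $X$ and within Hamming distance two of $X'$.*

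*Proof.* We first fix a schedule of patterns. Consider the $d^2$ affine functions $v_i(t)$ and $v_i(t)\pm v_j(t)$, $i<j$. Their isolated zeros divide $[0,1]$ into at most $d^2+1$ closed intervals, and on each interval a single pattern leads $v(t)$.

Two patterns that lead the same vector differ only in indices of equal magnitude and in the signs of zero entries. At a common endpoint, we can therefore pass from one pattern to the next by at most $m$ elementary changes, through leading patterns. Each change exchanges one index or flips one sign. It alters $P[y]$ in at most two coordinates, and alters the tail by at most $2\tau(v(t))$. The schedule contains at most $1+md^2\le2d^3$ patterns.

Next we describe a *reversal*. Fix $t$ and $P$, and suppose that the tail of $y$ is nonpositive. Flipping all coordinates of $y$, one at a time, gives increments of the tail with nonnegative sum. Flip them in cyclic order, starting just after an index at which the partial sum of the increments is smallest. The tail then never falls below its initial value. This is the usual cycle argument [Dvoretzky and Motzkin, 1947].

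Now fix a corner $\xi$. Start at $t=0$ with $y\in\{\xi,-\xi\}$ chosen to have nonnegative tail, and follow the schedule to $t=1$. Perform a reversal whenever an elementary change makes the tail negative. Also perform one when the tail is zero and is about to become negative as $t$ increases. The latter happens at most once per interval, since the tail is affine in $t$ there.

The tail always remains at least $-2\tau(v(t))$, so $P[y]$ always detects $v(t)$. The corners $P[y]$ thus form a walk from $X$ to $X'$ within $X\cup X'$, with steps of length at most two. Its last corner in $X$ belongs to the set $Y$ described in the conclusion.

Every corner of the walk has the form $P[\xi^J]$, where $P$ is in the schedule and $\xi^J$ is $\xi$ with its signs flipped on a cyclic interval $J$, possibly empty or full. There are at most $2d^2$ such intervals. If $\xi$ is uniform, each $P[\xi^J]$ is uniform on a subcube of density $2^{-m}$. A union bound gives $1\le4d^5\,2^m\,|Y|/2^d$. ∎

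**Lemma 3** *Let $\gamma>0$ and $\delta=2^{-m/2}/(24d^5)$. Let $C$ be a finite nonempty set of affine functions $a+w^Tz$ with a common constant term. Suppose that, for some $i$ and $b$, the subsets*
$$C_-=\{w_i\le b-3\gamma\},\qquad C_+=\{w_i\ge b+3\gamma\}$$
*both have at least $|C|/(4d)$ elements. Then there is a corner $z$ at which every possible answer gives $|R_z(f)|>\gamma$ for more than $\delta|C|$ elements of $C$.*

*Proof.* Suppose not. At each corner $z$, fix an answer for which $E_z=\{f\in C:|R_z(f)|>\gamma\}$ has at most $\delta|C|$ elements.

Since $(d+1)\delta<1/(4d)$, any $d+1$ of the sets $C_+\setminus E_z$ intersect. By Helly's theorem in $\mathbb R^d$, their convex hulls have a common point $g_+$. By convexity, $R_z(g_+)\le\gamma$ at every corner. Define $g_-$ likewise. The segment between these points contains a function $g$ whose $i$th slope is $b$, and $R_z(g)\le\gamma$ at every corner.

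Take $f\in C_-$ and $f'\in C_+$. The differences $g-f$ and $f'-g$ have zero constant term, and we identify them with their slopes $v^0$ and $v^1$. Then $\|v(t)\|_\infty\ge v_i(t)\ge3\gamma$ for all $t$. Put
$$X=\{z:f\in E_z\cup E_{-z}\},\qquad X'=\{z:f'\in E_z\cup E_{-z}\}.$$
We check the hypotheses of Lemma 2. Let $z$ detect $v(t)$.

If $t\le1/2$, let $\tilde g=g+\frac{t}{1-t}(f'-g)$, which lies between $g$ and $f'$. Since $\tilde g-f=v(t)/(1-t)$, Equation 3 gives $R_z(f)\le R_z(\tilde g)-3\gamma$. If $t=0$ or $f'\notin E_z$, then $R_z(\tilde g)\le\gamma$, and so $f\in E_z$.

If $t\ge1/2$, let $\tilde g=g+\frac{1-t}{t}(f-g)$. Now $\tilde g-f'=-v(t)/t$, and $-z$ detects $-v(t)$. If $t=1$ or $f\notin E_{-z}$, the same reasoning gives $f'\in E_{-z}$.

Lemma 2 therefore applies to every pair $(f,f')$. Now draw $f$ and $f'$ independently and uniformly from $C_-$ and $C_+$. The set $X$ depends only on $f$, and $X'$ only on $f'$. A fixed corner lies in $X$ with probability at most $8d\delta$. Independently, it lies within distance two of $X'$ with probability at most $2d^2\cdot8d\delta$. Hence
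$$\frac{2^{-m}}{4d^5}\le128d^4\delta^2=\frac29\cdot\frac{2^{-m}}{d^6},$$
a contradiction. ∎

*Proof of Theorem 1(b).* We use elimination, in the manner of the halving algorithm [Littlestone, 1988]. Suppose we know an affine $f_0$ and a number $\rho>0$ with
$$\|f_0-f^*\|_\infty\le\rho,\qquad \rho\ge\frac{168D\epsilon}{1-\beta}.$$
We show how to halve $\rho$ with $O(D^92^h)$ queries. The theorem follows by starting from $f_0=0$ and $\rho=2$, and repeating $s$ times or until the second inequality fails.

Let $\gamma=\rho/(42D)$. The *candidates* are obtained by adding to each coefficient of $f_0$ a number $j\gamma/D$, where $j$ is an integer with $|j|\le\lceil42D^2\rceil$. Some candidate $\hat f$ has $|\hat f-f^*|\le\gamma/(2D)$. At every corner,
$$|R_z(\hat f)|\le\frac\gamma2+\frac{2\epsilon}{1-\beta}\le\gamma.$$

Group the candidates into $O(D^2)$ classes by constant term. While a class $C$ is nonempty, let $l_i$ and $u_i$ be the $\lceil|C|/(4d)\rceil$th smallest and largest values of $w_i$ in $C$, and proceed as follows.

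- If $u_i-l_i\ge6\gamma$ for some $i$, query the corner given by Lemma 3 and delete all $f$ with $|R_z(f)|>\gamma$. This corner depends only on $C$, $\gamma$ and $h$, so finding it takes no queries.
- Otherwise, the box $\prod_i[l_i,u_i]$ contains more than half of $C$. Record one candidate in the box as a *finalist*, and delete all candidates in the box.

Each step removes at least a fraction $\delta$ of its class. Since $2^{m/2}\le4\cdot2^h$, the total number of queries and finalists is $O(D^2\delta^{-1}d\log D)=O(D^92^h)$.

No query deletes $\hat f$, so some finalist $f^\dagger$ has $|f^\dagger-\hat f|<6\gamma$. Thus $|R_z(f^\dagger)|\le7D\gamma$ at every corner.

Suppose two finalists have $\|f'-f\|_\infty>14D\gamma$. Order them so that $f'-f$ has constant term $b\ge0$, let $v$ be its slope, and query $z=\operatorname{sgn}(v)$. By Equation 3,
$$R_z(f')-R_z(f)\ge b+\|v\|_1>14D\gamma.$$
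One of the two has $|R_z|>7D\gamma$, and we discard it. This costs at most one query per finalist and never discards $f^\dagger$. When no such pair remains, every remaining finalist is within $14D\gamma+6D\gamma+\gamma/2\le\rho/2$ of $f^*$. ∎

## 4 EXAMPLES: HARD PROBLEMS ON GRIDS

All examples in this section use only inward actions, so Equation 2 applies at every state.

### 4.1 ONE ACTION PER STATE

The first example uses the drift to cancel the information in Bellman's equation, as Zanette (2021) does for features in a Euclidean ball.

*Proof of Theorem 2(a).* Let $n=\min\{d,\lfloor2h\rfloor\}$. At least one query is always needed, so assume $n\ge1$. Take $\sigma\in\{-1,1\}^n$, padded with zeros. Call $z$ *special* if its first $n$ signs equal $\sigma$ or $-\sigma$. At a special state, use the action $p=0$ with cost $(1-\beta)\sigma^Tz/n$.

At any other state, $\sigma_i\operatorname{sgn}(z_i)$ takes both values $\pm1$, and $|\sigma^Tz|\le2h$. Hence some $p\in\mathcal P$ has $\phi(z,p)^T\sigma=0$. Use this action with cost zero, making the same choice for $\sigma$ and $-\sigma$. Equation 2 gives $V^*(z)=\sigma^Tz/n$.

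The problems for $\sigma$ and $-\sigma$ differ only at special states, while their optimal cost-to-go functions are at distance two. For uniform $\sigma$, an oblivious algorithm with $N$ queries meets a special state with probability at most $2N2^{-n}$. Its success probability is thus at most $1/2+N2^{-n}$. ∎

### 4.2 HIDING A COST-TO-GO FUNCTION

Against adaptive algorithms, we arrange for one answer to be consistent with almost all candidates.

**Lemma 4** *Let $W\subset\mathbb R^d$ be finite, with $|W|\ge2$ and $\|w-w'\|_1>2\rho\max_{w''\in W}\|w''\|_1$ for distinct $w,w'$. Let $\delta<1$. Suppose each state $z$ has a finite set $U(z)\subset\mathcal P$ and a set $E_z\subset W$ with $|E_z|\le\delta|W|$, such that every $w\in W\setminus E_z$ maximizes $\phi(z,p)^Tw$ over $W\setminus E_z$ for some $p\in U(z)$. Then, on problems with these actions that satisfy Assumption 2 with $\epsilon=0$, attaining error $\rho$ with probability $2/3$ requires at least $1/(6\delta)$ queries.*

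*Proof.* Scale $W$ so that its largest $\ell_1$ norm is one. Define a reference problem by the costs
$$c_{zp}=(1-\beta)\max_{w'\in W\setminus E_z}\phi(z,p)^Tw'.$$
For $w\in W$, let $M_w$ have these costs at states where $w\notin E_z$, and costs $(1-\beta)\phi(z,p)^Tw$ elsewhere. By Equation 2, the function $w^Tz$ has zero residual in $M_w$ at every state, so it equals $V^*$.

Fix the random choices of an algorithm with $N$ queries, and run it on the reference problem. For all but $N\delta|W|$ vectors $w$, its run on $M_w$ is identical. The common output is accurate for at most one of these vectors. Averaging over $w$ and the random choices gives $2/3\le N\delta+1/|W|$. ∎

### 4.3 THE SHARP EXPONENT

We assign one action to each of many nearly orthogonal vectors, an idea from Du et al. (2020) and Weisz et al. (2021a). Sparse signed vectors make it compatible with locality and give the right constant.

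*Proof of Theorem 1(a).* Let $H_2$ be the binary entropy function. Choose $\theta\in(0,1/4)$ with $(1-\theta)(1-H_2(\theta))>1-\zeta$, and set
$$q=\lceil2^{4/\theta^2}\rceil,\qquad n=\lfloor(1-\theta)\min\{h,d/q\}\rfloor,\qquad K=\lfloor2^{(1-H_2(\theta))n}\rfloor.$$
Divide the first $qn$ coordinates into $n$ blocks of size $q$. Draw $K$ vectors independently, each with one entry $\pm1$ per block and zeros elsewhere. All positions and signs are independent and uniform.

Two supports share at least $\theta^2n$ positions with probability at most $2^nq^{-\theta^2n}\le2^{-3n}$. The probability that some pair does so is below $1/2$.

For $x\in\{-1,1\}^{qn}$, let $A_x(w)=\{i:w_i=x_i\}$. Its size is binomial with parameters $n$ and $1/2$, so it is below $\theta n$ with probability at most $1/K$. The number $B_x$ of vectors for which this happens satisfies $E[2^{B_x}]\le(1+1/K)^K<e$. By Markov's inequality and a union bound, some $B_x$ exceeds $qn+2$ with probability at most $e/8<1/2$.

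Fix a set $W$ for which neither failure occurs. At state $z$, let $x$ be its first $qn$ signs, and let $E_z=\{w:|A_x(w)|<\theta n\}$. For each $w\notin E_z$, include the action $p$ that is uniform on $A_x(w)$. Then $\sum_ip_ix_iw_i=1$, while $\sum_ip_ix_iw'_i\le\theta$ for $w'\ne w$. Therefore
$$\phi(z,p)^T(w-w')\ge-2n+2h(1-\theta)\ge0.$$

Also $\|w\|_1=n$ and $\|w-w'\|_1\ge2(1-\theta^2)n$. Lemma 4 with $\rho=1/4$ gives $Q\ge K/(6(qn+2))$, which proves the claim once $n$ is large. ∎

In this example $\|w-w'\|_2>\|w\|_2$, and the Euclidean norm of $w^Tz$ over the grid is proportional to $\|w\|_2$. The same lower bound thus applies to the Euclidean criterion $\|V-V^*\|_2\le\frac12\|V^*\|_2$.

### 4.4 FEW ACTIONS PER STATE

We now encode a hidden sign vector redundantly in the slope of $V^*$, so that the value of each action depends on a single hidden sign. The encoding compares coordinates along the edges of an expander, a device familiar from sorting networks [Ajtai et al., 1983]. We use two published facts.

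First, for small $\alpha>0$ and all large $r$, there is a zero-one matrix $\Phi$ with $r$ columns, $O(\alpha r\log(1/\alpha))$ rows and $O(\log(1/\alpha))$ ones per column, such that
$$\sum_{j\in J}|v_j|\le\tfrac12\|v\|_1\qquad\text{whenever }\Phi v=0\text{ and }|J|\le\alpha r \tag{4}$$
[Berinde et al., 2008, Proposition 6 and Lemma 16].

Second, for every $\lambda>0$ and all large $r$, there is a regular multigraph on $r$ vertices, with degree depending only on $\lambda$, whose normalized adjacency matrix satisfies $\|A-\frac1r\mathbf1\mathbf1^T\|_2\le\lambda$ [Friedman, 2008].

*Proof of Theorem 3.*

**The hidden signs.** The map $\Phi$ takes as many values on $\{-1,1\}^r$ as on $\{0,1\}^r$. The latter values are nonnegative integer vectors with sum $O(r\log(1/\alpha))$, so there are $2^{O(\alpha\log^2(1/\alpha))r}$ of them. Fix $\alpha$, with $1/\alpha$ an integer, so that this is at most $2^{r/4}$. Then $\Phi$ is constant on a set $\Sigma_0$ of at least $2^{3r/4}$ sign vectors.

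As in Göös et al. (2016), take a largest index set $I$ on which some assignment is shared by a fraction at least $2^{-|I|/2}$ of $\Sigma_0$. Let $\Sigma$ consist of the vectors in $\Sigma_0$ with this assignment. Then $|\Sigma|\ge2^{r/4}$. By maximality, any assignment on a set $J$ disjoint from $I$ is shared by a fraction at most $2^{-|J|/2}$ of $\Sigma$.

**The encoding.** Put $b=2/\alpha$, $\lambda=\alpha/256$ and $L=\lceil\log_2(4r)\rceil$. Let $\Theta$ be the set of multiples of $1/L$ in $(0,4b+2]$. For each ordered pair $(i,j)$ of neighbors in the graph and each $\theta\in\Theta$, give $Fv$ the two coordinates $\theta v_i\pm v_j$. The matrix $F$ has $O(rL)$ rows. Since $|x+y|+|x-y|=2\max\{|x|,|y|\}$, there is a constant $C_1$ with
$$2L\|v\|_1\le\|Fv\|_1\le C_1L\|v\|_1.$$

Take $r=\lfloor c_0\kappa/\log^2\kappa\rfloor$ and $\eta=C_1Lr/(2h)$. By choosing the constant $c_0$ small, we ensure that $F$ has at most $d$ rows and that $L\eta$ is as small a constant as we need. In particular, $L\eta\le1/4$. Pad $F$ with zero rows, and let $W=F\Sigma$. By Equation 4, distinct elements of $\Sigma$ differ in more than $\alpha r$ places. Thus $W$ has the separation required by Lemma 4, with $\rho=2\alpha/C_1$.

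Fix a state $z$, and define
$$B=\{v\in\ker\Phi:\ \|v\|_1=r,\ \ \phi(z,p)^TFv>0\text{ for all }p\in\mathcal P\}.$$
Taking $p$ to be a unit vector shows that, for every row $e$,
$$\operatorname{sgn}(z_e)\,(Fv)_e>-\eta\qquad\text{for all }v\in B. \tag{5}$$

We claim that there is a set $J$ of at least $\alpha r/16$ indices such that $v_j\ne0$ for all $v\in B$ and $j\in J$. This is trivial if $B$ is empty, so fix $\bar v\in B$.

**Choosing $J$.** Call $i$ *large* if $|\bar v_i|>b$. There are fewer than $\alpha r/2$ large indices, and by Equation 4 they contribute at most $r/2$ to $\|\bar v\|_1$. Hence $Y=\{i:1/4\le|\bar v_i|\le b\}$ contributes at least $r/4$, and its density $y=|Y|/r$ is at least $\alpha/8=32\lambda$.

Let $\chi$ be the positive constant unit vector on $Y$. The principal submatrix $A_Y$ is within $\lambda$ of $y\chi\chi^T$ in operator norm. Its top eigenvalue $\mu$ is therefore at least $y-\lambda$, and its other eigenvalues lie in $[-\lambda,\lambda]$. A unit top eigenvector $\psi$ with $\psi^T\chi\ge0$ satisfies $(\psi^T\chi)^2\ge1-2\lambda/y$, so $\|\psi-\chi\|_2^2\le4\lambda/y\le1/8$. Consequently,
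$$J=\{i\in Y:\psi_i\ge1/(2\sqrt{|Y|})\}$$
has at least $|Y|/2\ge\alpha r/16$ elements.

For $i,j\in J$, we have $(A_Y^L)_{ij}\ge\mu^L/(4r)-\lambda^L>0$. So $i$ and $j$ are joined by a walk of length $L$ within $Y$. Moreover, the set $Z$ of vertices with no neighbor in $J$ satisfies $|Z||J|/r\le\lambda\sqrt{|Z||J|}$, which gives $|Z|<\alpha r/2$.

**Proof of the claim.** Let $i\in Y$, and let $j$ be a neighbor of $i$ that is not large. Choose $\theta\in\Theta$ with
$$\frac1L\le\theta-\frac{|\bar v_j|}{|\bar v_i|}\le\frac2L.$$
Both numbers $\theta\bar v_i\pm\bar v_j$ have the sign of $\bar v_i$ and magnitude at least $1/(4L)\ge\eta$. Equation 5, applied to $\bar v$, forces $\operatorname{sgn}(z_e)=\operatorname{sgn}(\bar v_i)$ for these two rows. Applied to any $v\in B$, it then gives
$$|v_j|\le\theta|v_i|+\eta. \tag{6}$$
If $j$ is also in $Y$, this implies
$$\frac{|v_j|}{|\bar v_j|}\le\Big(1+\frac{8b}{L}\Big)\frac{|v_i|}{|\bar v_i|}+4\eta.$$

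Suppose that $v\in B$ vanishes at an index in $J$. Iterating along walks of length $L$ gives $|v_i|\le4b\exp(8b)L\eta$ throughout $J$. One more use of Equation 6 gives $|v_j|\le C_2L\eta$, for a constant $C_2$, whenever $j$ is neither large nor in $Z$. At most $\alpha r$ indices are excluded, so Equation 4 yields $r/2\le C_2L\eta\,r$. This is impossible when $L\eta<1/(2C_2)$, and the claim follows.

**The actions.** Fix $j\in J$. Project the compact convex set $\{F^T\phi(z,p):p\in\mathcal P\}$ onto the subspace $\{v\in\ker\Phi:v_j=0\}$. The projection contains zero, since otherwise strict separation would produce an element of $B$ with $v_j=0$. Hence there is an action $p^j$ for which $\phi(z,p^j)^TF\sigma$, as a function on $\Sigma$, depends only on $\sigma_j$. Let $U(z)=\{p^j:j\in J\}$, a set of at most $r\le\kappa$ actions.

If one of these functions is constant on $\Sigma$, take $E_z$ empty. Otherwise $J$ is disjoint from $I$, and each $j\in J$ has one maximizing sign. Let $E_z$ consist of those $F\sigma$ for which $\sigma$ has the other sign at every $j\in J$. This is a fraction at most $2^{-\alpha r/32}$ of $W$, and every other element of $W$ maximizes some $\phi(z,p^j)^Tw$. Lemma 4 gives a lower bound of $2^{\alpha r/32}/6$ queries. ∎

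The same examples make it hard to choose good actions.

**Corollary 1** *Let $k=2$, and consider problems satisfying Assumption 1 with affine $V^*$, costs in $[-1,1]$, and at most $\kappa$ actions per state, where $\kappa=\min\{d,h\}$ is large. Suppose a planner makes at most $N$ queries per decision and induces a stationary policy whose cost-to-go is within one of $V^*$ at every state. Then $N+1\ge2^{\Omega(\kappa/\log^2\kappa)}/\operatorname{poly}(h)$.*

*Proof.* Before scaling, $\|F\sigma\|_\infty=O(1)$ and $\|F\sigma\|_1\le2h$, so the costs in Lemma 4 are $O(1)$. Scale $W$ by an absolute constant to place them in $[-1,1]$. Distinct slopes are then at Euclidean distance $\Omega(\sqrt{rL})$. By the Paley–Zygmund inequality, their functions differ by more than four at a uniform corner with probability at least $3/16$.

Averaging $\operatorname{poly}(h)$ simulated trajectories of length $\operatorname{poly}(h)$ estimates $V^*$ to within two at each of $O(r)$ random corners, with high probability. These estimates identify the slope among the at most $2^r$ candidates with probability at least $2/3$. The procedure uses $(N+1)\operatorname{poly}(h)$ queries, and the preceding lower bound applies to it. ∎

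## 5 CONCLUSIONS

For affine optimal cost-to-go functions and local transitions, the ratio $h$ of horizon to side length determines how many states must be examined. With unrestricted action sets and $\log d\ll h\ll d$, the number is $2^{(1+o(1))h}$ for adaptive algorithms and $4^{(1+o(1))h}$ for oblivious ones.

Two questions remain open. Our adaptive algorithm enumerates exponentially many candidates, and we do not know whether running time $2^h\operatorname{poly}(d,h)$ is attainable with few actions. We also do not know whether the logarithmic factors in Theorem 3 are necessary.

## References

Ajtai, M., Komlós, J. & Szemerédi, E. (1983) Sorting in $c\log n$ Parallel Steps. *Combinatorica*, 3:1-19.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. & Strauss, M. J. (2008) Combining Geometry and Combinatorics: A Unified Approach to Sparse Signal Recovery. *Allerton Conference*. arXiv:0804.4666.

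de Farias, D. P. & Van Roy, B. (2004) On Constraint Sampling in the Linear Programming Approach to Approximate Dynamic Programming. *Mathematics of Operations Research*, 29:462-478.

Du, S. S., Kakade, S. M., Wang, R. & Yang, L. F. (2020) Is a Good Representation Sufficient for Sample Efficient Reinforcement Learning? *International Conference on Learning Representations*.

Dvoretzky, A. & Motzkin, T. (1947) A Problem of Arrangements. *Duke Mathematical Journal*, 14:305-313.

Friedman, J. (2008) A Proof of Alon's Second Eigenvalue Conjecture and Related Problems. *Memoirs of the American Mathematical Society*, 195(910).

Göös, M., Lovett, S., Meka, R., Watson, T. & Zuckerman, D. (2016) Rectangles Are Nonnegative Juntas. *SIAM Journal on Computing*, 45:1835-1869.

Haussler, D. & Welzl, E. (1987) $\epsilon$-Nets and Simplex Range Queries. *Discrete and Computational Geometry*, 2:127-151.

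Lakshminarayanan, C., Bhatnagar, S. & Szepesvári, C. (2018) A Linearly Relaxed Approximate Linear Program for Markov Decision Processes. *IEEE Transactions on Automatic Control*, 63. arXiv:1704.02544.

Littlestone, N. (1988) Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2:285-318.

Shariff, R. & Szepesvári, C. (2020) Efficient Planning in Large MDPs with Weak Linear Function Approximation. *Advances in Neural Information Processing Systems 33*. arXiv:2007.06184.

Van Roy, B. & Tsitsiklis, J. N. (1995) Stable Linear Approximations to Dynamic Programming for Stochastic Control Problems with Local Transitions. *Advances in Neural Information Processing Systems 8*, 1045-1051.

Weisz, G., Amortila, P. & Szepesvári, C. (2021a) Exponential Lower Bounds for Planning in MDPs with Linearly-Realizable Optimal Action-Value Functions. *Algorithmic Learning Theory*. arXiv:2010.01374.

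Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N. & Szepesvári, C. (2021b) On Query-Efficient Planning in MDPs under Linear Realizability of the Optimal State-Value Function. *Conference on Learning Theory*. arXiv:2102.02049.

Weisz, G., Szepesvári, C. & György, A. (2022) TensorPlan and the Few Actions Lower Bound for Planning in MDPs under Linear Realizability of Optimal Value Functions. *Algorithmic Learning Theory*. arXiv:2110.02195.

Zanette, A. (2021) Exponential Lower Bounds for Batch Reinforcement Learning: Batch RL Can Be Exponentially Harder than Online RL. *International Conference on Machine Learning*. arXiv:2012.08005.
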